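# Restoring balance beyond two moments: a fourth-moment criterion for exact generalization curves on categorical data

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional theories of under- and oversampling describe each class by its mean and covariance. This is questionable for tokenized data, where positions are dependent and most symbols are rare. We prove mean-field equations for the test scores of ridge-regularized linear classifiers that depend on the full class distributions. They hold for every convex Lipschitz loss, the hinge included, and for any bounded resampling applied independently to each example. We assume bounded features, a bounded bias and a second-moment matrix of norm $O(1/n)$, where $n$ is the sample size. We assume no Gaussianity, no independence between positions and no concentration of quadratic forms. The error is controlled by one number, $\omega=n\,\mathbb E(x\cdot x')^4$, and does not otherwise depend on the dimension or the alphabet. The equations are exact if $\omega$ vanishes faster than a fixed power of $1/\log n$, and they fail for a linear loss on identical classes if $\omega$ does not vanish. For independent positions with weak signal and non-degenerate noise, we recover the replica formula of Loffredo et al. (2024) for any alphabet. For dependent positions, we show that means and covariances do not determine whether undersampling or oversampling is better.

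## 1 Introduction

Rare classes are common in sequence data, from functional proteins to fraudulent messages. The usual remedy is to discard majority examples, duplicate minority ones, or both. A useful theory should say, from the statistics of the data, what each choice will achieve.

Loffredo, Pastore, Cocco and Monasson (2024) gave such a theory for linear classifiers on sequences of $L$ categorical variables. They used the replica method, and assumed that the classes share a covariance and that higher cumulants are negligible. Sequence data can violate these assumptions in two ways. Sequences come in subfamilies with different correlations, so quadratic forms need not concentrate. Moreover, a token of frequency $p$ has kurtosis of order $1/p$, so moment bounds deteriorate as the alphabet grows. In this work we prove a formula that allows for both effects.

**Summary of the main results.** All results assume bounded features, multiplicities and bias, a ridge penalty, and a bounded rescaled second-moment matrix, as in (2) below.

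In Sec. 2 we prove that the test score of an input $x$ is asymptotically Gaussian *conditionally on $x$*. Its mean $x\cdot\bar J-b$ and variance $x^\top Sx$ come from a closed system of equations (Theorem 2.2). The only further condition is that the fourth overlap moment $\omega$ be small. This condition cannot be removed (Proposition 2.3).

In Sec. 3.1 we show that $\omega$ is small when a typical sequence has no close homolog in the sample.

In Sec. 3.2 we prove that the equations reduce to the two-moment replica formula for independent positions with weak signal and non-degenerate noise. Tokens may be arbitrarily many and arbitrarily rare (Corollary 3.1).

In Sec. 3.3 we construct two binary sequence models with identical class means and covariances, and train strongly regularized logistic regression on each. Oversampling wins on the first. On the second, its balanced accuracy is below $0.52$, while that of undersampling exceeds $0.98$ (Proposition 3.2).

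**Related works.** Exact asymptotics are known for Gaussian mixtures (Mignacco et al., 2020; Loureiro et al., 2021), also under imbalance (Kini et al., 2021; Lyu et al., 2025). Universality theorems transfer them to sub-Gaussian features whose projections are asymptotically normal (Montanari & Saeed, 2022; Dandi et al., 2023).

Departures from universality have been computed for elliptical data (El Karoui, 2018; Adomaityte et al., 2023) and linear factor mixtures (Mai & Liao, 2025). Yaakoubi et al. (2026) treat concentrated random vectors, partly heuristically. Each of these works assumes a generative structure or a concentration property that we do not need. Recent results on synthetic oversampling give risk bounds rather than exact curves (Ahmad et al., 2025; Xia & Klusowski, 2026).

The form of our equations is not new. Malzahn & Opper (2003, 2005) introduced mean-field equations with input-dependent variance and response as a replica approximation for arbitrary data. Our contribution is a proof that such equations are asymptotically exact, with an error bound and a nearly sharp condition. The proof combines cavity expansions in the manner of El Karoui (2018) with Stein's method, which Chatterjee (2010) applied to local fields in spin glasses.

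## 2 Theoretical setting

An example is a triple $z=(x,y,c)$ made of a finite-dimensional feature vector, a label $y=\pm1$ and a multiplicity $c\ge0$. For a sequence of $L$ symbols with one-hot encoding $s$, we take $x=(s-M)/\sqrt L$, where $M$ is the midpoint of the class means. Undersampling sets some multiplicities to zero and oversampling raises others. The multiplicity may be random and may depend on $x$.

The training set has $P$ independent examples of law $\nu_+$ and $N$ of law $\nu_-$. We write $n=P+N\ge3$ and $\nu=P\nu_++N\nu_-$, a measure of mass $n$. For a bias $b$, the weights $\hat J_b$ minimize

$$\mathcal L_b(J)=\sum_{i=1}^n c_i\,\ell\big(y_i(x_i\cdot J-b)\big)+\frac\lambda2\|J\|^2. \tag{1}$$

The loss $\ell$ is convex. For some $B\ge2$ we assume that $\ell$ is $B$-Lipschitz, that $|\ell(0)|\le B$, and that

$$\|x\|\le B,\qquad \int xx^\top d\nu\preceq BI,\qquad c\le B,\qquad B^{-1}\le\lambda\le B,\qquad |b|\le B. \tag{2}$$

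For one-hot data the first condition is automatic. When $n\asymp L$, the second holds if the covariances of $s$ and the distance between its class means are bounded.

The *fourth overlap moment* is

$$\omega=\frac1n\iint (x\cdot x')^4\,d\nu\,d\nu'=n\,\mathbb E(x\cdot x')^4 ,$$

where $x,x'$ are independent draws from $\nu/n$.

### 2.1 Mean-field equations of the learning problem

The order parameters are a vector $\bar J$ and two positive semidefinite matrices $S,\Gamma$. Let $Z\sim\mathcal N(0,1)$ and set

$$\Delta_z=x\cdot\bar J-b+\sqrt{x^\top Sx}\;Z. \tag{3}$$

This is the predicted score of $z$ as a test point. As a training point, $z$ has a margin $m_z$ and exerts a force $v_z$, defined by

$$m_z=y\Delta_z+(x^\top\Gamma x)\,v_z,\qquad v_z\in-c\,\partial\ell(m_z).$$

Let $\theta_z=-\mathbb E[\partial v_z/\partial(y\Delta_z)]$, with expectations over $Z$. The equations are

$$\lambda\bar J=\int \mathbb E[v_z]\,yx\,d\nu,\qquad \Gamma=\Big(\lambda I+\int\theta_z\,xx^\top d\nu\Big)^{-1},\qquad S=\Gamma\Big(\int\mathbb E[v_z^2]\,xx^\top d\nu\Big)\Gamma. \tag{4}$$

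The free energy is

$$\varphi(b)=\frac1n\Big[\int c\,\mathbb E\ell(m_z)\,d\nu+\frac\lambda2\big(\|\bar J\|^2+\operatorname{tr}S\big)\Big].$$

We call a loss *smooth* if its first four derivatives are bounded.

**Proposition 2.1.** *Assume (2).*

1. *For a smooth loss, (4) has a solution, and $(\bar J,S,\varphi)$ is unique.*
2. *For a general loss, $(\bar J,S,\varphi)$ has the same limit along all uniform approximations by smooth convex losses. We take this limit as the definition. Any solution of (4) for the loss itself agrees with it.*
3. *The function $\varphi$ is convex. At a solution of (4), $n^{-1}\int y\,\mathbb Ev_z\,d\nu$ is a subgradient of $\varphi$.*

**Theorem 2.2.** *There are universal constants $C,\gamma>0$ with the following property. Under (2), for every measurable family of 1-Lipschitz functions $\psi_z$,*

$$\mathbb E\sup_{|b|\le B}\left\{\Big|\frac1n\int\big[\psi_z(x\cdot\hat J_b-b)-\mathbb E\psi_z(\Delta_z)\big]d\nu\Big|+\Big|\frac{\mathcal L_b(\hat J_b)}n-\varphi(b)\Big|\right\}\le\varepsilon_n,$$

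*where $\varepsilon_n=C(B\log n)^C(\omega+1/n)^\gamma$.*

The two classes may differ in all their moments. The dimension does not appear, and $B$ may grow like a small power of $1/(\omega+1/n)$.

Up to the logarithms, the condition on $\omega$ is necessary in the following sense.

**Proposition 2.3.** *Let the two classes have the same arbitrary feature law, with $\|x\|\le1$ and (2). Take $P=N$, $c=\lambda=1$, $b=0$, $\ell(u)=-u$ and $\psi_z=\cos$. Then the left side in Theorem 2.2 is at least $e^{-B/2}\omega/25-B^2/n$.*

These three statements are proved in Appendices A–C.

### 2.2 Performance metrics

The predicted balanced accuracy is

$$\mathrm{BA}^{\rm th}(b)=\frac12\sum_{y=\pm}\int\Pr(y\Delta_z>0)\,d\nu_y .$$

Bounding the step function above and below by ramps of width $t$ gives, for each $b$,

$$\mathbb E\,|\mathrm{BA}(b)-\mathrm{BA}^{\rm th}(b)|\le\frac{n\,\varepsilon_n}{t\min(P,N)}+\max_y\int\Pr(|\Delta_z|\le t)\,d\nu_y .$$

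The same argument applies to each entry of the confusion matrix.

Now let the bias be learned, so that $\hat b$ minimizes $\mathcal L_b(\hat J_b)$ over $[-B,B]$. Theorem 2.2 is uniform in $b$. The test scores therefore follow (3) at $b=\hat b$, and $\mathbb E[\varphi(\hat b)-\min\varphi]\le2\varepsilon_n$. This locates $\hat b$ whenever $\varphi$ has a non-degenerate minimum. Some such condition is needed, since the hinge loss can leave the bias undetermined.

## 3 Theoretical results on imbalanced categorical data

### 3.1 Meaning of the overlap condition

By (2), $n\,\mathbb E(x\cdot x')^2\le B^3$. Hence, for every $t>0$,

$$\omega\le B^3t^2+B^8\,n\Pr(|x\cdot x'|>t). \tag{5}$$

For one-hot data, $x\cdot x'$ is the centered fraction of positions at which two sequences agree. So $\omega$ is small if a typical sequence has, on average, far fewer than one homolog of overlap above $t$ in the sample, for a small $t$. How the positions depend on each other is otherwise irrelevant.

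The condition fails for short sequences over huge alphabets. With $L$ fixed and $Q\asymp n$ equiprobable tokens at independent positions, one shared token gives an overlap of about $1/L$. Then $\omega$ stays bounded below and Proposition 2.3 applies.

### 3.2 Independent positions and arbitrary alphabets

Let $p_j^\pm(t)$ be the frequency of token $t$ at position $j$ in each class, so that $M_j=(p_j^++p_j^-)/2$. Assume

$$n\max_{j,t}M_j(t)\le BL,\qquad |p_j^+(t)-p_j^-(t)|\le B\,M_j(t)/\sqrt L. \tag{6}$$

The first condition is automatic if $n\le BL$. It also allows $n\asymp LQ$ when all frequencies are $O(1/Q)$. The second is a weak-signal scaling. There is no lower bound on any frequency.

Let $\Sigma$ be block diagonal with blocks $(\operatorname{diag}M_j-M_jM_j^\top)/L$, and let $\bar x=(p^+-p^-)/(2\sqrt L)$. Write $n_+=P$ and $n_-=N$. The *two-moment equations* are

$$\begin{gathered}
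\Gamma=(\lambda I+\vartheta\Sigma)^{-1},\qquad \bar J=\rho\,\Gamma\bar x,\qquad \tau=\operatorname{tr}\Sigma\Gamma,\qquad q_0=\beta^2\operatorname{tr}(\Sigma\Gamma)^2,\qquad q=q_0+\bar J^\top\Sigma\bar J,\\
v_y\in-c\,\partial\ell\big(\bar x\cdot\bar J-yb+\sqrt q\,Z+\tau v_y\big),\\
\rho=\sum_yn_y\mathbb Ev_y,\qquad \beta^2=\sum_yn_y\mathbb Ev_y^2,\qquad \vartheta=-\sum_yn_y\mathbb E[v_yZ]/\sqrt q .
\end{gathered} \tag{7}$$

Here expectations are over $Z$ and $c$. For the hinge loss these are, in different notation, the SVM saddle-point equations of Loffredo et al. at fixed bias.

**Corollary 3.1.** *Let the positions be independent given the class, and let $c$ be independent of the sequence given the class. Assume (6) and the conditions of Sec. 2 on $\ell,c,\lambda,b$. Take any solution of (7) with $q_0\ge1/B$. Then, for 1-Lipschitz functions $\psi_\pm$,*

$$\mathbb E\Big|\frac1n\int\big[\psi_y(x\cdot\hat J_b-b)-\mathbb E\psi_y(y\,\bar x\cdot\bar J-b+\sqrt qZ)\big]d\nu\Big|\le C(B\log n)^C\Big(\frac1L+\frac1n\Big)^\gamma ,$$

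*with universal $C,\gamma>0$, for every alphabet size.*

Long sequences therefore average out rare tokens, even if most tokens occur at most once in the sample. The proof is in Appendix D.

### 3.3 Two moments do not decide between over- and undersampling

Dependence between positions is not averaged out in this way.

**Proposition 3.2.** *There are $\alpha>0$ and two models of binary sequences, I and II, with identical class means and class covariances, for which the following holds. Take $P=\lfloor\alpha L\rfloor$ and $N=4P$. Restore balance either by keeping $P$ majority examples or by counting each minority example four times. Train with the logistic loss, a learned bias and any sufficiently large fixed $\lambda$. Then, with probability tending to one as $L\to\infty$:*

- *in model I, oversampling has strictly higher balanced accuracy than undersampling;*
- *in model II, undersampling has $\mathrm{BA}>0.98$ and oversampling has $\mathrm{BA}<0.52$.*

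Keeping more majority examples reduces the noise $x^\top Sx$, but it shifts the threshold against the minority. In model I every sequence has large noise, and the reduction is worth the shift. In model II the same average noise is carried by a rare subfamily, so typical sequences feel only the shift. The construction is in Appendix E.

## 4 Discussion and perspectives

Under (2), small overlaps are enough to make the fluctuations of the learned classifier Gaussian, whatever the law of the data. The data then enter through the joint law of $x\cdot\bar J$, $x^\top Sx$ and $x^\top\Gamma x$, together with the weighted moments in (4). The resulting curves can be used to compare resampling schemes for heteroscedastic and dependent data.

Several cases are not covered:

- large covariance spikes, which (2) excludes;
- the non-convex phase of the spherical perceptron;
- synthetic examples generated from the training set itself, since they are not independent of it.

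We have not optimized the exponent $\gamma$. We do not know whether the logarithms are needed.

## Appendix A. Details on the mean-field equations

Put $a=yx/B$ and $f_z(s)=c\,\ell(Bs-yb)/\lambda$. Dividing (1) by $\lambda$ gives

$$F(w)=\sum_if_i(a_i\cdot w)+\tfrac12\|w\|^2 .$$

Equations (4) keep their form, with $\lambda=1$ and $\Gamma$ rescaled. We write $\bar w$ for $\bar J$.

We have $\|a\|\le1$. Let $K\ge2$ bound $\|\int aa^\top d\nu\|$, $|f_z(0)|$ and the Lipschitz constant of $f_z$. We write $A\lesssim A'$ for $A\le C(K\log n)^CA'$ with $C$ universal. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_2$ is the $L^2$ norm over $\nu$ and, where present, $Z$. For scalar $h_z$, vector $r_z$ and a matrix $A$, we use repeatedly

$$\Big\|\int h_za\,d\nu\Big\|\le\sqrt K\|h\|_2,\qquad\Big\|\int r_za^\top d\nu\Big\|_F\le\sqrt K\|r\|_2,\qquad\int\|Aa\|^2d\nu\le K\|A\|_F^2. \tag{8}$$

Consider a vector $\bar w$, a matrix $0\preceq\Gamma\preceq I$, a function $\theta(z)$, and functions $m(z,Z)$ and $v(z,Z)\in-\partial f_z(m(z,Z))$. Define

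$$V=\int\mathbb E[v^2]aa^\top d\nu,\qquad S=\Gamma V\Gamma,\qquad\Theta=\int\theta\,aa^\top d\nu,\qquad\sigma_z^2=a^\top Sa,\qquad\tau_z=a^\top\Gamma a .$$

We call this collection an *$\epsilon$-solution* if each of

$$\Big\|\bar w-\int\mathbb E[v]a\,d\nu\Big\|,\qquad\|(I+\Theta)\Gamma-I\|_F,\qquad\|m-a\cdot\bar w-\sigma Z-\tau v\|_2,\qquad\|\mathbb E[vZ]+\theta\sigma\|_2 \tag{9}$$

is at most $\epsilon\sqrt n$. Its *energy* is $\mathcal E=\int\mathbb Ef_z(m)\,d\nu+\frac12(\|\bar w\|^2+\operatorname{tr}S)$. By Gaussian integration by parts, a solution of (4) is a 0-solution.

**Lemma A.1 (stability).** *For $j=1,2$, take an $\epsilon$-solution for convex $K$-Lipschitz losses $f^j_z$. Suppose $\epsilon\le1$ and $\sup|f^1-f^2|\le\epsilon'$. Then there is a coupling of $W_j\sim\mathcal N(\bar w_j,S_j)$ such that*

$$|\mathcal E_1-\mathcal E_2|+\tfrac12\mathbb E\|W_1-W_2\|^2\le(\epsilon'+CK^C\epsilon)\,n .$$

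*Proof.* Write $V_{jj}=V_j$. Let $\mathcal V$ be the set of symmetric matrices $V_{12}=V_{21}$ for which the block matrix $(V_{jk})$ is positive semidefinite. This set is nonempty, compact and convex.

Given $V_{12}\in\mathcal V$, put $S_{jk}=\Gamma_jV_{jk}\Gamma_k$. Let $Z_1,Z_2$ be standard Gaussians with correlation $\varrho_z=a^\top S_{12}a/(\sigma_1\sigma_2)\in[-1,1]$, taken to be zero if $\sigma_1\sigma_2=0$. The map

$$V_{12}\mapsto\int\mathbb E[v_1(z,Z_1)\,v_2(z,Z_2)]\,aa^\top d\nu$$

sends $\mathcal V$ continuously into itself. Take a fixed point by Brouwer's theorem. Let $(W_1,W_2)$ be Gaussian with means $\bar w_j$ and covariance $(S_{jk})$, and evaluate $v_j,m_j$ at $Z_j$.

By the first, third and fourth bounds in (9), up to an error $CK^C\epsilon n$,

$$\int\mathbb E[v_jm_k]\,d\nu=\bar w_j\cdot\bar w_k-\operatorname{tr}(\Theta_j\Gamma_jV_{jk}\Gamma_k)+\operatorname{tr}(V_{jk}\Gamma_k).$$

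By (8), $\|V_{jk}\|_F\le K^{5/2}\sqrt n$. The second bound in (9) then lets us replace $\Theta_j\Gamma_j$ by $I-\Gamma_j$. The terms $\operatorname{tr}(V_{jk}\Gamma_k)$ cancel, leaving

$$\int\mathbb E[v_jm_k]\,d\nu=\mathbb E[W_j\cdot W_k]+O(K^C\epsilon n). \tag{10}$$

Convexity gives $f^j(m_k)\ge f^j(m_j)-v_j(m_k-m_j)$. Integrating and using (10),

$$\mathcal E_k+\epsilon'n\ge\mathcal E_j+\tfrac12\mathbb E\|W_1-W_2\|^2-CK^C\epsilon n .$$

This holds for both orders of $j\ne k$, which proves the lemma. ∎

Since $\int\mathbb E(a\cdot(W_1-W_2))^2d\nu\le K\,\mathbb E\|W_1-W_2\|^2$, the lemma also compares the predicted scores.

**Proof of Proposition 2.1.** For a smooth loss, the right sides of (4) define a continuous self-map of

$$\{\|\bar w\|\le Kn,\quad 0\preceq S\preceq K^3I,\quad 0\preceq\Gamma\preceq I\}.$$

A solution therefore exists. Lemma A.1 with $\epsilon=0$ gives uniqueness. It also shows that, along uniform approximations, the energies and the laws $\mathcal N(\bar w,S)$ are Cauchy, the latter in quadratic Wasserstein distance. By the same lemma, the limit agrees with any solution for the limiting loss.

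For two biases $b_j,b_k$, apply the convexity inequality to $\ell$ at the two margins. Their difference contains the extra term $-y(b_k-b_j)$. In the original units, the same computation gives

$$\varphi(b_k)\ge\varphi(b_j)+\frac{b_k-b_j}{n}\int y\,\mathbb Ev_j\,d\nu .$$

This proves the subgradient claim. It also proves convexity for smooth losses, and hence for their limits. ∎

## Appendix B. Details on the cavity calculation

In this appendix $K$ also bounds the first four derivatives of $f_z$. The symbol $\mathfrak o$ denotes any quantity of absolute value $\lesssim(\omega+1/n)^\gamma$, for some universal $\gamma>0$ that may change from line to line. Note that $\omega\lesssim1$.

### B.1 Preliminaries

Call $z$ *good* if $\int(a\cdot a')^4d\nu(z')\le\sqrt\omega$, and let $\mu$ be the restriction of $\nu$ to good points. By Markov's inequality, the removed mass is at most $n\sqrt\omega$.

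For a unit vector $u$, put $h=a\cdot u$ and $I_4=\int h^4d\mu$. By Hölder's inequality,

$$I_4^2\le\Big\|\int h^3a\,d\mu\Big\|^2=\iint h^3(a\cdot a')h'^3\,d\mu\,d\mu'\le K\omega^{1/8}I_4^{3/4}.$$

Therefore, with $\eta=K\omega^{1/10}=\mathfrak o$,

$$\int(a\cdot u)^4d\mu\le\eta\|u\|^4\qquad\text{for every }u. \tag{11}$$

We first take the training set to be a Poisson process of intensity $\mu$, with $n'$ points. A superscript $+z$ means that $z$ has been added, and $D_zY=Y^{+z}-Y$. We use the Mecke formula and the Poincaré inequality (Last & Penrose, 2017, Theorems 4.1 and 18.7):

$$\mathbb E\sum_iY(z_i)=\mathbb E\int Y^{+z}(z)\,d\mu,\qquad\mathbb E\|Y-\mathbb EY\|^2\le\mathbb E\int\|D_zY\|^2d\mu .$$

The second extends to Hilbert-valued $Y$ by summing over coordinates.

Let $X$ have rows $a_i$, and let $\Xi=1+\|X\|$. Oliveira (2010, Lemma 1) proves that, for $k$ i.i.d. vectors with $\|Y\|\le r$ and $\|\mathbb EYY^\top\|\le1$,

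$$\Pr\Big(\Big\|\frac1k\sum_iY_iY_i^\top-\mathbb EYY^\top\Big\|\ge t\Big)\le(2k)^2e^{-kt^2/(16r^2+8r^2t)} .$$

Apply this conditionally on the number of points, before removing those that are not good. It gives $\mathbb E\,\Xi^p\lesssim1$ for every fixed $p$. The same bound holds, class by class, for the fixed-size sample.

Write $\langle\cdot\rangle=n^{-1}\mathbb E\int\cdot\,d\mu(z)$. We call $r_z$ *small* if $\langle\|r_z\|^2\rangle=\mathfrak o$.

Let $w$ minimize $F$, and let $R=(\nabla^2F(w))^{-1}\preceq I$. Set

$$\bar w=\mathbb Ew,\qquad\Gamma=\mathbb ER,\qquad\tau_z=a^\top\Gamma a .$$

Since $w=-\sum_if_i'a_i$, we have $\|w\|\le K\Xi\sqrt{n'}$. Hence $\langle(a\cdot w)^2\rangle\lesssim1$.

Let $g_z(s;\tau)$ solve $g=-f_z'(s+\tau g)$. Its negative derivative in $s$ is $f_z''/(1+\tau f_z'')$, evaluated at $s+\tau g$. Both functions are Lipschitz in $(s,\tau)\in\mathbb R\times[0,1]$ and have two bounded derivatives in $s$, with constants $\lesssim1$. We abbreviate

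$$g_z(s)=g_z(s;\tau_z),\qquad\hat g_z=g_z(a\cdot w),\qquad\hat\theta_z=-g_z'(a\cdot w).$$

### B.2 Adding one example

Put

$$d_z=D_zw,\qquad v_z=-f_z'(a\cdot w^{+z}),\qquad d_z^\circ=v_zRa,\qquad\chi_z^2=\sum_i(a_i^\top Ra)^4 .$$

The vectors $Ra_i$ do not depend on $z$. So (11) gives $\int\chi_z^2d\mu\le\eta n'$. Also $\chi_z\le\Xi^2$. By Hölder's inequality, $\Xi^p\chi_z^r$ is small for all fixed $p\ge0$ and $r>0$.

We have $\nabla F(w+d_z)=v_za$, so strong convexity gives $\|d_z\|\le K$. Taylor's formula gives $\nabla F(w+d_z^\circ)=v_za+X^\top\rho$, with $|\rho_i|\le K(a_i\cdot d_z^\circ)^2$. By strong convexity again,

$$\|d_z-d_z^\circ\|\lesssim\Xi\chi_z. \tag{12}$$

**Lemma B.1.** *For a deterministic matrix $A$ with $\|A\|\lesssim1$, the quantity $a^\top A(R-\Gamma)a$ is small.*

*Proof.* Define diagonal matrices by

$$E_{ii}=f_i''(a_i\cdot w^{+z})-f_i''(a_i\cdot w),\qquad E^\circ_{ii}=f_i'''(a_i\cdot w)\,a_i\cdot d_z^\circ .$$

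Then $\|E\|_F\lesssim\Xi$. By (12), $\|E\|\lesssim\chi_z^{1/2}+\Xi\chi_z$ and $\|E-E^\circ\|_F\lesssim\Xi^2\chi_z$.

Let $\tilde R=(R^{-1}+X^\top EX)^{-1}\preceq I$. The norm $\|\tilde R-R\|$ is small. Two applications of the resolvent identity, followed by the Sherman–Morrison formula, give

$$D_zR=-RX^\top E^\circ XR-\frac{f''}{1+f''a^\top\tilde Ra}\,\tilde Raa^\top\tilde R+T_z. \tag{13}$$

Here $f''=f_z''(a\cdot w^{+z})$. The remainder satisfies $\|T_z\|_F\le\Xi^2\|E-E^\circ\|_F+\Xi^4\|E\|\|E\|_F$, so it is small.

By the Poincaré inequality, it suffices to show that

$$\mathbb E\iint(a'^\top A\,D_zR\,a')^2\,d\mu'\,d\mu=\mathfrak o\,n .$$

The remainder contributes $\mathfrak o\,n$ by (8). The rank-one term contributes $\lesssim\eta n$, by Cauchy–Schwarz and (11) in the variable $a'$. For the first term of (13),

$$a'^\top ARX^\top E^\circ XRa'=v_z\,a^\top RX^\top t_{z'},\qquad(t_{z'})_i=f_i'''\,(a'^\top ARa_i)(a_i^\top Ra').$$

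Integrating its square in $z$ gives $\lesssim\Xi^2\|t_{z'}\|^2$. Finally, (11) gives $\int\|t_{z'}\|^2d\mu'\lesssim\eta n'$. ∎

We have the exact identity $v_z=g_z\big(a\cdot w+a\cdot(d_z-d_z^\circ);\,a^\top Ra\big)$. Also, $f''R^{+z}a=f''\tilde Ra/(1+f''a^\top\tilde Ra)$. Together with (12) and Lemma B.1, these show that

$$v_z-\hat g_z,\qquad d_z-\hat g_zRa,\qquad a\cdot d_z-\tau_z\hat g_z,\qquad f''R^{+z}a-\hat\theta_zRa\qquad\text{are small.} \tag{14}$$

### B.3 Self-averaging

**Lemma B.2.** *Let $h_z$ and its first two derivatives be bounded by a constant $\lesssim1$. Define*

$$A_h=\int\big[h_z(a\cdot w)-\mathbb Eh_z(a\cdot w)\big]aa^\top d\mu .$$

*Then $\mathbb E\|A_h\|_F^2=\mathfrak o\,n$.*

*Proof.* By Taylor's formula, (8), (11) and (12),

$$D_{z'}A_h=\int h_z'(a\cdot w)\,(a\cdot d_{z'}^\circ)\,aa^\top d\mu$$

up to a term of small Frobenius norm. Let $\Lambda=\int d_{z'}^\circ d_{z'}^{\circ\top}d\mu'\preceq K^3I$. The squared Frobenius norm of the main term, integrated in $z'$, is

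$$\iint h_z'h_{z''}'\,(a^\top\Lambda a'')(a\cdot a'')^2\,d\mu\,d\mu''\lesssim\Big(\iint(a^\top\Lambda a'')^2\Big)^{1/2}\Big(\iint(a\cdot a'')^4\Big)^{1/2}\lesssim n\sqrt\eta .$$

The Poincaré inequality concludes the proof. ∎

Define

$$G=\int\hat g_za\,d\mu,\qquad\Theta_0=\int\mathbb E[\hat\theta_z]aa^\top d\mu,\qquad V_0=\int\mathbb E[\hat g_z^2]aa^\top d\mu,\qquad\Gamma_0=(I+\Theta_0)^{-1}.$$

The Mecke formula gives $\bar w=\mathbb E\int v_za\,d\mu$. Applied to $I=R\,\nabla^2F(w)$, it gives $I=\Gamma+\mathbb E\int f''R^{+z}aa^\top d\mu$. By (8), (14) and Lemma B.2,

$$\|\bar w-\mathbb EG\|=\mathfrak o\sqrt n,\qquad\|\Gamma(I+\Theta_0)-I\|_F=\mathfrak o\sqrt n. \tag{15}$$

In particular, $\|\Gamma-\Gamma_0\|_F=\mathfrak o\sqrt n$.

We next show that $G$ is nearly affine in $w$. By Taylor's formula, (8) and (11),

$$D_z(G+\Theta_0w)=A_{g'}d_z+r_z,\qquad\|r_z\|\lesssim\sqrt\eta .$$

Since $\|A_{g'}\|\lesssim1$, we may replace $d_z$ by $d_z^\circ$ with a small error. By (8), $\int\|A_{g'}d_z^\circ\|^2d\mu\lesssim\|A_{g'}\|_F^2$. Lemma B.2 and the Poincaré inequality now show that $G+\Theta_0w$ has total variance $\mathfrak o\,n$. With (15), this gives

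$$\mathbb E\,\|w-\bar w-\Gamma_0(w-G)\|^2=\mathfrak o\,n. \tag{16}$$

### B.4 Gaussianity of the test scores

Let $\sigma_{0,z}^2=a^\top\Gamma_0V_0\Gamma_0a$, and let $W_1$ denote the Wasserstein distance of order one.

**Lemma B.3.** $\displaystyle\int W_1\big(\mathrm{Law}(a\cdot w),\,\mathcal N(a\cdot\bar w,\sigma_{0,z}^2)\big)\,d\mu=\mathfrak o\,n.$

*Proof.* Fix $z'$ and a function $\phi$ with $|\phi|,|\phi'|,|\phi''|\le1$. By the Mecke formula,

$$\mathbb E\big[\phi(a'\cdot w)\,a'^\top\Gamma_0(w-G)\big]=\mathbb E\int a'^\top\Gamma_0a\,\big[v_z\,\phi(a'\cdot w+a'\cdot d_z)-\hat g_z\,\phi(a'\cdot w)\big]d\mu .$$

Expand $\phi$ to first order. The right side equals

$$\mathbb E\big[\phi'(a'\cdot w)\;a'^\top\Gamma_0(V_0+A_{g^2})Ra'\big],$$

up to an error bounded by the expectation of

$$\Big|a'^\top\Gamma_0\!\int(v_z-\hat g_z)a\,d\mu\Big|+\int|a'^\top\Gamma_0a|\,\Big(K(a'\cdot d_z)^2+|a'\cdot(v_zd_z-\hat g_z^2Ra)|\Big)d\mu .$$

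This bound does not depend on $\phi$. By Cauchy–Schwarz in $z'$, together with (8), (11) and (14), its expected integral over $z'$ is $\mathfrak o\,n$.

We now make four replacements, each with integrated error $\mathfrak o\,n$ uniformly in $\phi$:

- drop $A_{g^2}$, by Lemma B.2 and (8);
- replace $R$ by $\Gamma$, by Lemma B.1 with $A=\Gamma_0V_0$;
- replace $\Gamma$ by $\Gamma_0$, by (15);
- replace $\Gamma_0(w-G)$ by $w-\bar w$, by (16).

The class of functions $\phi$ is invariant under translation. So $Y=a'\cdot(w-\bar w)$ and $\sigma=\sigma_{0,z'}$ satisfy

$$\sup_\phi\big|\mathbb E[Y\phi(Y)]-\sigma^2\mathbb E\phi'(Y)\big|\le e(z'),\qquad\int e\,d\mu=\mathfrak o\,n .$$

For 1-Lipschitz $\psi$, the Stein equation $\sigma^2\phi'(t)-t\phi(t)=\psi(t)-\mathbb E\psi(\sigma Z)$ has a solution with $|\phi|\le2$, $|\phi'|\le1/\sigma$ and $|\phi''|\le2/\sigma^2$ (Chen et al., 2011, Lemma 2.4). Hence $W_1\le2e(1+\sigma^{-2})$.

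If $\sigma\le e^{1/3}$, use $\phi=\tanh$ instead. Then $\mathbb E[Y\tanh Y]\le\sigma^2+e$, so $\mathbb E|Y|\le C(e^{1/3}+e)$.

In both cases $W_1\le C(e^{1/3}+e)$. Integrating over $z'$ proves the lemma. ∎

### B.5 Closing the equations

For every $z$, good or not, set

$$s_z=a\cdot\bar w+\sigma_{0,z}Z,\qquad v=g_z(s_z),\qquad m=s_z+\tau_zv,\qquad\theta=-\mathbb Eg_z'(s_z).$$

The functions $g_z$, $g_z'$ and $g_z^2$ are bounded and Lipschitz. By Lemma B.3, their expectations at $s_z$ and at $a\cdot w$ differ by $\mathfrak o\sqrt n$ in $L^2(\mu)$. The points that are not good have mass $\mathfrak o\,n$.

By (8), the quantities $\int\mathbb E[v]a\,d\nu$, $\Theta$ and $V$ are therefore within $\mathfrak o\sqrt n$ of $\mathbb EG$, $\Theta_0$ and $V_0$, in Euclidean or Frobenius norm. With (15), this bounds the first two residuals in (9).

It also gives $\int(\sigma_z-\sigma_{0,z})^2d\nu\le\int|\sigma_z^2-\sigma_{0,z}^2|\,d\nu=\mathfrak o\,n$. Since $\mathbb E[vZ]=-\theta\sigma_{0,z}$, this bounds the last two residuals. **We have constructed an $\mathfrak o$-solution.**

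*Its energy is $\mathbb EF(w)+\mathfrak o\,n$.* The Mecke formula gives

$$\mathbb E\sum_if_i(a_i\cdot w)=\mathbb E\int f_z(a\cdot w^{+z})\,d\mu,\qquad\mathbb E\|w\|^2=\mathbb E\int v_z\,a\cdot w^{+z}\,d\mu .$$

By (14) and Lemma B.3, these equal $\int\mathbb Ef_z(m)\,d\nu$ and $\int\mathbb E[vm]\,d\nu$, up to $\mathfrak o\,n$. For the second, use Cauchy–Schwarz, the bounded mean square of the scores, and

$$|sg_z(s)-s'g_z(s')|\lesssim(1+|s|+|s'|)\min(1,|s-s'|).$$

Identity (10) with $j=k$ turns $\int\mathbb E[vm]\,d\nu$ into $\|\bar w\|^2+\operatorname{tr}S$.

*The observables concentrate.* We have $|D_z\min F|\lesssim1+|a\cdot w|$, so $\operatorname{Var}\min F\lesssim n$.

Let $\Psi=\int\psi_z(a\cdot w)\,d\mu$, with $\psi_z$ 1-Lipschitz and $\psi_z(0)=0$. Mollifying changes $\Psi$ by at most $n^{3/4}$, so we may assume $|\psi_z''|\le Cn^{1/4}$. Let $u=\int\psi_z'(a\cdot w)\,a\,d\mu$, so that $\|u\|^2\le Kn$. Then $|D_z\Psi-u\cdot d_z|\lesssim n^{1/4}$, and $\int(u\cdot d_z^\circ)^2d\mu\lesssim n$. By (12) and the Poincaré inequality, $\operatorname{Var}\Psi=\mathfrak o\,n^2$.

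Finally, Lemma A.1 compares our $\mathfrak o$-solution with the exact one. If $\mathfrak o>1$ there is nothing to prove, since the normalized quantities being compared are $\lesssim1$. Thus, for a smooth loss, a fixed bias and a Poisson sample, both errors in Theorem 2.2 have expectation $\mathfrak o$.

## Appendix C. Proofs of Theorem 2.2 and Proposition 2.3

**Fixed sample sizes.** In each class, read the fixed-size sample and a Poisson sample from the same i.i.d. sequence. Remove from the Poisson sample the points that are not good. The two samples then differ in $k$ points, with $\mathbb Ek\le2\sqrt n+n\sqrt\omega$.

Let $\Xi$ refer to their union. By strong convexity, the two minimizers satisfy $\|w-w'\|\le K\Xi\sqrt k$. The two minima differ by at most $Kk+K\Xi\sqrt k(\|w\|+\|w'\|)$. By Cauchy–Schwarz, test points that are not good contribute $\mathfrak o\,n$ to the test integral. So the conclusion of Appendix B holds for the fixed-size sample.

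**General losses and uniformity in $b$.** If two families of losses differ uniformly by $\epsilon'$, their minima differ by at most $\epsilon'n$. By strong convexity, their minimizers satisfy $\|w-w'\|^2\le2\epsilon'n$. Lemma A.1 with $\epsilon=0$ gives the same bounds for the mean-field solutions. These bounds do not involve smoothness.

Mollify $\ell$ at scale $h\le1$, and round $b$ to a grid of spacing $h$. Each quantity in the theorem changes by at most $CB^C\sqrt h$. At each of the $O(B/h)$ grid points, the preceding result applies with $K=CB^Ch^{-3}$. Summing over the grid, the total expected error is at most

$$CB^C\sqrt h+C\Big(\frac{B\log n}{h}\Big)^C(\omega+1/n)^\gamma .$$

Take $h=\min\{1,(\omega+1/n)^{\gamma/(2C)}\}$. This proves Theorem 2.2. ∎

**Proof of Proposition 2.3.** Here $\hat J_0=\sum_iy_ix_i$. The solution of (4) is $\bar J=0$, $\Gamma=I$ and $S=\int xx^\top d\nu$.

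Fix $x$, and put $\sigma^2=x^\top Sx\le B$ and $k=n\,\mathbb E_{x'}(x\cdot x')^4\le\sigma^2$. For $|t|\le1$ we have $\cos t\ge1-t^2/2+t^4/25$. Therefore

$$\mathbb E\cos(x\cdot\hat J_0)=\big|\mathbb E_{x'}e^{\mathrm ix\cdot x'}\big|^n\ge\Big(1-\frac{\sigma^2/2-k/25}n\Big)^n\ge e^{-\sigma^2/2}\Big(1+\frac k{25}\Big)-\frac{B^2}n .$$

The prediction is $e^{-\sigma^2/2}$, and the average of $k$ over $x$ is $\omega$. ∎

## Appendix D. Details on independent positions

We prove Corollary 3.1. Here $\lesssim$ hides powers of $B\log n$, and $\mathfrak o$ denotes a quantity $\lesssim(1/L+1/n)^\gamma$. We suppress the rescaling by $B$ and $\lambda$, and write $a=yx$ and $\bar w=\bar J$.

In both classes $a$ has mean $\bar x$. By (6), its covariance $\Sigma_y$ satisfies

$$\|\bar x\|^2+\|\Sigma_y\|\lesssim\frac1n,\qquad-\frac B{\sqrt L}\Sigma\preceq\Sigma_y-\Sigma\preceq\frac B{\sqrt L}\Sigma. \tag{17}$$

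So (2) holds with a power of $B$ in place of $B$. Given $x'$ and the class of $x$, the overlap $x\cdot x'$ is a sum of independent terms bounded by $2/L$. Its mean square is $\lesssim1/n$. Expanding its fourth moment gives $\omega\lesssim1/n+1/L^2$.

Define

$$v=g_z(a\cdot\bar w+\sqrt{q_0}Z;\tau),\qquad m=a\cdot\bar w+\sqrt{q_0}Z+\tau v,\qquad\theta=-\mathbb E[vZ]/\sqrt{q_0}.$$

The function $g_z$ is well defined for a nonsmooth loss because $\tau>0$. We show that this is an $\mathfrak o$-solution.

As functions of $s=a\cdot\bar w$, the quantities $\mathbb Ev$, $\mathbb Ev^2$ and $\theta=-\partial_s\mathbb Ev$ are obtained by Gaussian smoothing of bounded functions. Since $q_0\ge1/B$, they and their first two derivatives are $\lesssim1$. Also $|\rho|,\beta^2,\vartheta\lesssim n$ and $\vartheta\ge0$.

*The mean score is Gaussian.* The matrix $\Sigma$ has nonpositive off-diagonal entries and zero row sums. The maximum principle and (6) give $\|\bar w\|_\infty\lesssim n\|\bar x\|_\infty\lesssim1$. Also $\|\bar w\|\lesssim\sqrt n$.

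Thus $(a-\bar x)\cdot\bar w=\sum_j\zeta_j$ is a sum of independent centered terms with $|\zeta_j|\lesssim L^{-1/2}$. The Wasserstein form of the Berry–Esseen theorem and (17) put $a\cdot\bar w$ within $\mathfrak o$ of $\mathcal N(\bar x\cdot\bar w,\bar w^\top\Sigma\bar w)$ in each class. Hence the class averages of $\mathbb Ev$, $\mathbb Ev^2$ and $\theta$ are within $\mathfrak o$ of their counterparts in (7).

*The first residual.* Take a unit vector $u$, and write $(a-\bar x)\cdot u=\sum_j\xi_j$. Let $h(s)$ be $\mathbb Ev$ averaged over $c$. Expanding in one position at a time gives

$$\big|\mathbb E[h(a\cdot\bar w)\,(a-\bar x)\cdot u]-\mathbb E[h'(a\cdot\bar w)]\,u^\top\Sigma_y\bar w\big|\lesssim L^{-1/2}\sum_j(\mathbb E\xi_j^2\,\mathbb E\zeta_j^2)^{1/2}\lesssim(nL)^{-1/2}.$$

So $\int\mathbb E[v]a\,d\nu$ is within $\mathfrak o\sqrt n$ of $\rho\bar x-\vartheta\Sigma\bar w=\bar w$.

*Quadratic forms.* For symmetric $A$, within each class,

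$$\operatorname{Var}(a^\top Aa)\lesssim\|A\|_F^2\Big(\frac1{n^2}+\frac1{nL}\Big). \tag{18}$$

Indeed, by (17), the linear part and the terms coupling distinct positions contribute $\lesssim\|A\|_F^2/n^2$. The centered block $e_j$ of position $j$ has $\|e_j\|^2\le2/L$. The remaining terms therefore contribute at most $(2/L)\sum_j\mathbb E\|A_{jj}e_j\|^2\lesssim\|A\|_F^2/(nL)$.

By duality, (18) gives $n\|\mathbb E[(h-\mathbb Eh)aa^\top]\|_F=\mathfrak o\sqrt n$ for every $h$ with $|h|\lesssim1$. With (17), this yields

$$\|\Theta-\vartheta\Sigma\|_F+\|V-\beta^2\Sigma\|_F=\mathfrak o\sqrt n ,$$

which bounds the second residual.

Next, $\|\Gamma-I\|_F+\|S\|_F\lesssim\sqrt n$ and $\operatorname{Var}\|a\|^2\lesssim1/L$. By (18), $\tau_z-\tau$ and $\sigma_z^2-q_0$ have $L^2(\nu)$ norm $\mathfrak o\sqrt n$. This bounds the last two residuals.

Lemma A.1 compares this $\mathfrak o$-solution with the exact solutions for mollified losses, and hence with their limit. In each class, its predicted value of $a\cdot w$ is within $\mathfrak o$ of $\mathcal N(\bar x\cdot\bar w,q)$. Theorem 2.2 completes the proof. ∎

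## Appendix E. Details on the two models

We prove Proposition 3.2. Encode a binary sequence as $x\in\{\pm L^{-1/2}\}^L$. This agrees with centered one-hot encoding up to an isometry and a constant factor, which is absorbed in $\lambda$.

The first $L/2$ signs are independent, with mean $yd\sqrt{2/L}$, where $\alpha d^2=1/8$. The other signs are independent of these and of the label. They form blocks of length $k$, with $L$ a multiple of $2k$. A block is either *free*, with independent uniform signs, or *locked*, with one uniform sign repeated $k$ times. Let $\pi=0.01$.

- In model I, each block is locked independently with probability $\pi$.
- In model II, all blocks are locked with probability $\pi$, and all are free otherwise.

Given which blocks are locked, the blocks are independent and centered. The two models therefore have the same class means $\pm\bar x$ and the same class covariance $\Sigma$.

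Condition (2) holds with $B$ independent of $L$. Apply Hoeffding's inequality conditionally on the locked blocks, and use (5) with threshold $L^{-1/3}$. This gives $\omega=O(L^{-2/3})$.

By the law of large numbers, $L\,x^\top\Sigma x\to(1+u)/2$, where

- $u=1+\pi^2(k-1)$ in model I;
- $u=1$ for the free sequences of model II;
- $u=1-\pi+\pi k$ for the locked sequences of model II.

Up to a factor of four in $\lambda$, both strategies use weight $1$ on $P$ minority examples and weight $t$ on $P/t$ majority examples. Undersampling is $t=1$ and oversampling is $t=1/4$.

Expand (4) for large $\lambda$ and $|b|\le1/\lambda$. Errors below are uniform in $L$ and are measured on average over $\nu/n$. The margins have mean square $O(\lambda^{-2})$, and $v=c(\frac12-\frac m4)+O(m^2)$. By (8),

$$\lambda\,x\cdot\bar J=P\,x\cdot\bar x+O(\lambda^{-1}),\qquad\lambda\,x^\top\Gamma x=1+O(\lambda^{-1}),$$

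$$\lambda^2x^\top Sx=\tfrac14P(1+t)\,x^\top\Sigma x+O(\lambda^{-1}+L^{-1}).$$

The subgradient of $\varphi$ in Proposition 2.1 is

$$\frac P{2n}\Big(b-\frac{1-t}{4\lambda}\Big)+O(\lambda^{-2}).$$

By convexity and Theorem 2.2, $\lambda\hat b=(1-t)/4+O(\lambda^{-1})$ with probability tending to one. The central limit theorem gives $P\,yx\cdot\bar x\to\mathcal N(1/8,\alpha/8)$.

Now let $L\to\infty$ and then $\lambda\to\infty$. The limiting score laws have no atoms. By Theorem 2.2, sequences with parameter $u$ are classified with balanced accuracy

$$A(t,u)=\frac12\sum_{y=\pm}\Phi\left(\frac{1/8-y(1-t)/4}{\sqrt{\alpha\,[1+(1+t)(1+u)]/8}}\right),$$

where $\Phi$ is the standard normal distribution function.

As $\alpha\to0$, we have $A(1,1)\to1$. We also have $A(1/4,1)\to1/2$, because $3/16>1/8$. Fix $\alpha$ so that $A(1,1)>0.995$ and $A(1/4,1)<0.505$. Locked sequences have probability $0.01$, so the claim for model II holds for every $k$.

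As $u\to\infty$, $A(t,u)-\frac12$ is asymptotic to $(16\cdot\text{const}\cdot\alpha(1+t)u)^{-1/2}$, with a positive constant that does not depend on $t$. Fix $k$ so large that $A(1/4,u)>A(1,u)$ at $u=1+\pi^2(k-1)$. This gives the claim for model I.

All these inequalities are strict, so they persist for every sufficiently large fixed $\lambda$. ∎
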